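# Near Instance-Optimal Sample Selection for In-Context Learning with Non-Linear Surrogates

Claude

*Autonomous unpublished manuscript*

## Abstract

Choosing demonstrations for in-context learning (ICL) can be posed as finding the top $m$ of $K$ bandit arms, where an arm is a subset of examples and a pull is an LLM evaluation. For a non-linear surrogate, Venktesh V, Levi and Anand (2026) give a sample complexity of order $\sum_a\sigma_a^2\varepsilon^{-2}\log(K/\delta)$, which charges for every arm. We introduce PivotGap, a gap-index algorithm whose cost reflects what the surrogate can infer about arms that are never pulled. It applies to every symmetric convex class of bounded reward functions, including norm-bounded deep ReLU networks with approximation bias. For every $m$ and $\varepsilon\ge0$ it uses $O\big(H(\log(K/\delta)+\log\log H)\big)$ pulls, where $H$ is an instance-dependent design complexity. Always $H\le\sum_a\sigma_a^2(\Delta(a)+\varepsilon)^{-2}$, and $H$ can be exponentially smaller. Conversely, any algorithm that is correct on a constant dilation of the class needs $\Omega(H\log(1/\delta))$ pulls on every Gaussian instance. Neither the $\log K$ term nor the dilation can be removed in general. Unlike earlier design-based bounds, ours has no factor $\log(1/\Delta_{\min})$ and no polynomial lower-order term.

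## 1 Introduction

The accuracy of a large language model (LLM) prompted with demonstrations depends on which demonstrations appear together. A pool of $n$ examples has $K=\binom nk$ subsets of size $k$, and each evaluation of a subset costs LLM calls. Bandit methods therefore fit a *surrogate* that predicts the rewards of untested subsets, and use it to identify the best $m$.

DearICL (Venktesh V et al., 2026) replaces the linear surrogates of earlier methods by a ReLU network. Its main theorem bounds the number of evaluations, but leaves two questions open. First, the bound has a term of order $\sigma_a^2/\varepsilon^2$ for each arm, as uniform sampling does, so it does not show what the surrogate saves. Second, it applies to the final shortlist of arms and not to the whole pool.

Existing results on structured bandits do not settle these questions. They mostly concern linear or kernel rewards. Their bounds either lose a logarithmic factor in the smallest gap or become tight only as $\delta\to0$.

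We propose **PivotGap**, which certifies a top-$m$ set among all $K$ arms. Its guarantee compares it with an oracle who knows the rewards and picks the cheapest experiment that estimates every pairwise gap accurately enough, each with constant confidence. For any surrogate class, PivotGap pays only a factor $O(\log(K/\delta))$ more than this oracle, apart from an iterated logarithm (**Theorem 3.3**). For symmetric convex classes we construct the experiments explicitly, with all bias accounted for (**Theorem 3.2**), and prove a lower bound on every instance (**Theorem 3.7**). The contribution is theoretical, and the universal constants are very large.

## 2 Related Works

**Exemplar selection for ICL.** EXPLORA and CASE (Purohit et al., 2024, 2025) select subsets with linear surrogates. CASE and DearICL build on the gap-index framework GIFA (Réda et al., 2021a), which extends LUCB (Kalyanakrishnan et al., 2012). We keep the gap-index form of the stopping rule and replace the sampling rule.

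**Top-$m$ identification in stochastic bandits.** Let $T^\star$ be the characteristic time, so that about $T^\star\log(1/\delta)$ pulls are necessary. For linear rewards and $m=1$, Fiez et al. (2019) attain $T^\star\log(1/\Delta_{\min})\log(K/\delta)$, up to rounding and iterated logarithms. Katz-Samuels et al. (2020) refine the $\log K$ term by a Gaussian width and retain the gap factor. Camilleri et al. (2021) and Zhu et al. (2021) extend phased elimination to kernel and neural-tangent models, again for $m=1$ and with one phase per gap scale. Maiti et al. (2026) study minimax rates for linear rewards.

For general $m$, the bounds of GIFA are sums over arms and are not matched to $T^\star$. Réda et al. (2021b) attain $T^\star\log(1/\delta)$ as $\delta\to0$ for linear rewards with bounded bias. At fixed $\delta$ their bound has further terms that are polynomial in $T^\star$ and the dimension. For unstructured arms, the logarithmic terms are known more precisely (Chen et al., 2017; for $m=1$, Aronow et al., 2026, and Yao et al., 2026). To our knowledge, a bound within $\log K$ of the instance-wise lower bound for all $m$ and $\delta$ is new even for linear rewards.

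**Estimation, voting and noisy selection.** We use several known ideas. Theorem 3.2 combines affine estimation over convex classes (Donoho, 1994) with importance weighting as in Camilleri et al. (2021). We choose experiments by a *stable lottery*, a notion from committee selection (Cheng et al., 2019). The certification stage reweights as in boosting (Freund and Schapire, 1997). The search stage is inspired by backtracking in noisy search (Feige et al., 1994) and by the exponential control of misplaced elements in sorting networks (Ajtai et al., 1983). Our main technical contribution is that search. It finds an arm near rank $m$ in $O(\log(K/\delta))$ rounds, whatever the scales of the gaps, even if all errors within a round are correlated.

## 3 Methods

### 3.1 Problem Definition

#### 3.1.1 Subset Selection as Top-$m$ Identification

There are $K$ arms, one for each candidate subset, and $1\le m<K$. A pull of arm $a$ returns an independent reward with mean $\rho(a)$ and variance at most a known $\sigma_a^2>0$. An example is the score of the LLM on a random validation query. The vector $\rho$ lies in a known **surrogate class** $\mathcal F\subseteq\mathbb R^K$, which includes any approximation bias.

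For the analysis only, label the arms so that $\rho(1)\ge\dots\ge\rho(K)$. Put $S^\star=\{1,\dots,m\}$ and

$$
\Delta(a)=\max\{\rho(a)-\rho(m+1),\ \rho(m)-\rho(a)\},\qquad g(a)=\Delta(a)+\varepsilon,
$$

$$
\varepsilon_0=\min_a g(a)=\rho(m)-\rho(m+1)+\varepsilon .
$$

An $m$-set $S$ is **correct** if $\rho(j)-\rho(i)\le\varepsilon$ for all $i\in S$ and $j\notin S$. An algorithm is **PAC on $\mathcal F$** if, on every instance, it returns an incorrect set with probability at most $\delta$. Its number of pulls is $\tau$.

We call $\mathcal F$ *symmetric convex* if it is closed and convex and $\mathcal F=-\mathcal F$. Linear spaces, kernel balls and Lipschitz classes are examples. So is the following **ReLU class**.

Fix features $x_a$ and a depth. Consider ReLU networks $f$ of any width in which the incoming weights of each hidden unit have $\ell_1$-norm at most $1$ and the output weights have $\ell_1$-norm at most $\Lambda$. Let $\mathcal F$ be the closure of the set of $\rho\in[-1,1]^K$ such that some $f$ satisfies $|\rho(a)-f(x_a)|\le b_a$ for all $a$. Placing two networks side by side shows convexity, and negating the output shows symmetry.

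#### 3.1.2 Gap Indices and Limitations of the Existing Bound

A gap index $B(i,j)=\hat D(i,j)+W(i,j)$ is an estimate of $\rho(i)-\rho(j)$ plus a confidence width. With widths from $N_{\rm MC}$ dropout passes, Theorem 3.3 of Venktesh V et al. (2026) states

$$
\tau\le \frac{18c_t^2}{N_{\rm MC}}\sum_a\sigma_{a,t}^2\max\Big\{\varepsilon^{-2},\Big(\frac{\varepsilon+\Delta(a)}3\Big)^{-2}\Big\}\log\frac{2K^2}{\delta}+O(K).\tag{1}
$$

There $K$ counts the shortlisted arms, and the derivation leaves out the bias and stability terms of the width. We read $c_t^2\sigma_{a,t}^2/N_{\rm MC}$ as the variance $\sigma_a^2$ of one pull, since dropout passes supply no new rewards. The maximum lies between $\varepsilon^{-2}$ and $9\varepsilon^{-2}$. The main term of (1) therefore has order $\sum_a\sigma_a^2\varepsilon^{-2}\log(K/\delta)$ for every gap profile.

To separate the fitting of a surrogate from the choice of where to sample, we use the following notion. A **probe** is a procedure that pulls arms and returns real estimates $\hat D(i,j)=-\hat D(j,i)$. It comes with widths $W(i,j)=W(j,i)\in[0,\infty]$, fixed before it runs. On every instance with $\rho\in\mathcal F$, and for each pair separately,

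$$
\mathbb P\big(|\hat D(i,j)-(\rho(i)-\rho(j))|>W(i,j)\big)\le\tfrac14 .
$$

A probe may train any model by any method. A **library** is a nested sequence $\mathcal P_1\subseteq\mathcal P_2\subseteq\cdots$ of finite nonempty sets of probes, where members of $\mathcal P_T$ use at most $T$ pulls.

### 3.2 PivotGap: A Gap-Index Algorithm for General Surrogates

Throughout, $\gamma=2^{-42}=8^{-14}$. Let $\nu$ be a distribution on ordered pairs of arms. Appendix B.1 shows that there is a random tuple $(p_1,\dots,p_L)$ of $L=\gamma^{-4}$ members of $\mathcal P_T$ such that

$$
\mathbb E\ \nu\Big\{(j,z):W_p(j,z)<\min_l W_{p_l}(j,z)\Big\}\le\gamma^4\quad\text{for every }p\in\mathcal P_T.\tag{2}
$$

Its law depends only on $\nu$ and the widths. On most pairs it is thus as accurate as the oracle's probe, without knowing which probe that is. Algorithm 1 runs the tuple and then decides which pairs to trust.

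> **Algorithm 1: Compare$(\pi,(q_z)_z,T)$**
>
> **Require:** a distribution $\pi$ on reference arms $z$; a distribution $q_z$ on arms for each $z$; a budget $T$.
>
> 1. Draw a tuple satisfying (2) for $\nu(j,z)=\pi(z)q_z(j)$. Run each of its probes 933 times on fresh samples.
> 2. For each pair, take the first probe in the tuple with the smallest width. Let $W(j,z)$ be that width and $\hat D(j,z)$ the median of its 933 estimates. Set $B=\hat D+W$.
> 3. Put $e(j,z)=15W(j,z)-|\hat D(j,z)|$. Let $\theta_z$ be the least $\theta\in(-\infty,\infty]$ with $q_z\{j:e(j,z)>\theta\}\le\gamma$.
> 4. Mark the ordered pair $(j,z)$ as **trusted** if $e(j,z)\le\theta_z$.

One call of Compare is a *round*. Let $\chi(j,z)$ be $1$, $\frac12$ or $0$ according as $\hat D(j,z)$ is positive, zero or negative. Then $\chi(j,z)+\chi(z,j)=1$.

> **Algorithm 2: PivotGap**
>
> For epochs $r=1,2,\dots$, set $T=2^r$ and $\delta_r=\delta/(4r^2)$. Let $R$ be the least odd integer with $R\ge\gamma^{-4}\log(2K/\delta_r)$.
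>
> **(a) Search for a pivot.** Set all counters $c_j=0$. Repeat for $R$ rounds:
>
> 1. Put $u_j=\min\{1,8^{5-|c_j|}\}$, $V=\sum_ju_j$, $q(j)=u_j/V$ and
> $$\hat s=\frac1V\Big(m-\sum_{j:\,c_j>0}(1-u_j)\Big).$$
> 2. Call Compare with budget $T$, reference distribution $q$, and $q_z=q$ for all $z$.
> 3. Summing over the $z$ for which $(j,z)$ is trusted, put
> $$\operatorname{win}(j)=\sum_z q(z)\chi(j,z),\qquad \operatorname{loss}(j)=\sum_zq(z)(1-\chi(j,z)).$$
> 4. Set the vote $v_j=+1$ if $\operatorname{win}(j)>1-\hat s+3\gamma$, $v_j=-1$ if $\operatorname{loss}(j)>\hat s+3\gamma$, and $v_j=0$ otherwise.
> 5. If $v_j\ne0$ and $v_jc_j\ge0$, add $v_j$ to $c_j$. Otherwise move $c_j$ two steps towards $0$, stopping at $0$.
>
> Let $\pi$ be the average of the $R$ distributions $q$.
>
> **(b) Certify.** Run $R$ rounds of Compare$(\pi,(q_z)_z,T)$. In each, $q_z(j)\propto2^{n(j,z)}$, where $n(j,z)$ counts the earlier rounds of this stage in which $(j,z)$ was not trusted. Let $\bar B(i,j)$ be the median of the $R$ values of $B(i,j)$.
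>
> **(c) Stop** and return $S$ if some $m$-set $S$ satisfies
> $$\min_z\big[\bar B(j,z)+\bar B(z,i)\big]\le\varepsilon\quad\text{for all }i\in S,\ j\notin S.$$

The two conditions in step 4 are exclusive because $\operatorname{win}(j)+\operatorname{loss}(j)\le1$.

A large positive counter provisionally accepts an arm, and a large negative counter provisionally rejects it. Either way the arm loses weight. The number $\hat s$ estimates $q(S^\star)$ from the places in the top $m$ that are still unfilled. No decision is final, because a counter that is not confirmed moves back towards zero. The arm of rank $m$ is rarely confirmed in either direction, so the weight accumulates near it.

### 3.3 Sample Complexity Theoretical Bounds

A *design* is a vector $N\in[0,\infty)^K$, and its *total* is $\sum_aN_a$. Write

$$
\|h\|_N^2=\sum_a\frac{N_ah(a)^2}{\sigma_a^2},\qquad \beta=\sup_{f\in\mathcal F}\max_a\frac{|f(a)|}{\sigma_a},\qquad d=\dim\operatorname{span}\mathcal F .
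$$

**Definition 3.1 (Instance complexity).** For a library $\mathcal P$, let $T_{\mathcal P}(\rho)$ be the least $T$ such that some probe in $\mathcal P_T$ has $16W(i,j)\le g(i)+g(j)$ for all $i,j$.

For symmetric convex $\mathcal F$, call a design $N$ *sufficient* if

$$
h\in16\mathcal F,\ \ \|h\|_N<1\quad\Longrightarrow\quad|h(i)-h(j)|\le g(i)+g(j)\ \text{ for all }i,j .
$$

Let $H=H^\varepsilon_{\mathcal F}(\rho)$ be the infimum of the totals of sufficient designs. To allow for rounding, put

$$
\bar H=1+\min\{(1+\beta^2)H,\ H+K,\ H+d^2\}.
$$

For scores in $[0,1]$ one can take $\sigma_a=\frac12$ and $\mathcal F\subseteq[-1,1]^K$. Then $\bar H\le1+5H$.

**Theorem 3.2 (Pairwise gap error).** *Let $\mathcal F$ be symmetric convex, and let $N$ be a design with integer total $n\ge1$. Put $\zeta=1$ if all $N_a$ are integers. Otherwise put $\zeta=1+\beta^2$ and assume $\beta<\infty$. There is a probe with $n$ pulls and widths*

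$$
W_N(i,j)=\sup\{h(i)-h(j):h\in\mathcal F,\ \|h\|_N^2\le4\zeta\}.
$$

*With probability at least $1-\delta$, the medians of an odd number of runs, at least $8\log(K^2/\delta)$, are within these widths for all pairs at once.*

**Proof:** Appendix A.

**Theorem 3.3 (Sample complexity).** *There is a universal constant $C$ such that the following holds for all $1\le m<K$, $\varepsilon\ge0$ and $\delta\in(0,1)$. Write*

$$
\Gamma(x)=C\,x\,\log\frac{K\log_2(2x)}{\delta}.
$$

*(a) For every class $\mathcal F$ and every library $\mathcal P$, PivotGap is PAC on $\mathcal F$. If $T_{\mathcal P}(\rho)<\infty$, then $\mathbb E\tau\le\Gamma(T_{\mathcal P}(\rho))$, and with probability at least $1-\delta$ it returns a correct set within $\Gamma(T_{\mathcal P}(\rho))$ pulls.*

*(b) For symmetric convex $\mathcal F$, there is a library of probes from Theorem 3.2 with which, on every instance with $H<\infty$, both bounds in (a) hold with $\Gamma(\bar H)$.*

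**Proof:** Appendix B, using the next three lemmas.

Put $\phi(a)=|\rho(a)-\rho(m)|$, and call $\mathcal M=\{a:\phi(a)\le\varepsilon_0/3\}$ the set of **pivots**. A pair is **valid** in a round if $|\hat D(j,z)-(\rho(j)-\rho(z))|\le W(j,z)$. All probabilities in the lemmas are conditional on the history before the round or stage concerned.

**Lemma 3.4 (One round).** *In a call of Compare:*

1. *Each pair is invalid with probability at most $\gamma^4$.*
2. *For each $z$, the arms $j$ with $(j,z)$ untrusted have $q_z$-mass at most $\gamma$.*
3. *If $T\ge T_{\mathcal P}(\rho)$, there is a random set $\mathcal U$ of arms with $\mathbb E\,\pi(\mathcal U)\le2\gamma^3$ such that every trusted, valid pair $(j,z)$ with $z\notin\mathcal U$ satisfies*

$$
14\,W(j,z)\le|\rho(j)-\rho(z)|+2\phi(z)+2\varepsilon_0.\tag{3}
$$

**Lemma 3.5 (Pivot search).** *If $T\ge T_{\mathcal P}(\rho)$, stage (a) yields $\pi(\mathcal M)\ge\gamma/60$ with probability at least $1-\delta_r/2$.*

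**Lemma 3.6 (Certification).** *With probability at least $1-\delta_r/2$, both of the following hold after stage (b).*

1. *$\bar B(i,j)\ge\rho(i)-\rho(j)$ for all $i,j$.*
2. *If $T\ge T_{\mathcal P}(\rho)$ and $\pi(\mathcal M)\ge\gamma/60$, then $S^\star$ passes test (c).*

Thus an epoch whose budget is too small is unlikely to return a wrong set, and an epoch whose budget reaches the oracle's is likely to stop. The same quantity $H$ also gives a lower bound.

**Theorem 3.7 (Lower bound).** *Let $\mathcal F$ be symmetric convex, let the rewards be Gaussian with variances $\sigma_a^2$, and let $\delta<\frac14$. Every algorithm that is PAC on $17\mathcal F$ satisfies, for every $\rho\in\mathcal F$,*

$$
\mathbb E_\rho\tau\ge H^\varepsilon_{\mathcal F}(\rho)\log\frac1{4\delta}.
$$

**Proof:** Appendix C. For a linear space, $17\mathcal F=\mathcal F$, so no dilation is involved.

## 4 Results

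We address two questions.

**RQ1:** How much does Theorem 3.3 gain over earlier bounds?

**RQ2:** Can the differences between Theorems 3.3 and 3.7 be removed?

The proofs for this section are in Appendix D.

### 4.1 Efficiency Comparison

**Proposition 4.1.** *Let $\mathcal F$ be symmetric convex and $\varepsilon_0>0$.*

*(a) Always $H\le\sum_a\sigma_a^2/(\Delta(a)+\varepsilon)^2$.*

*(b) Let $\mathcal F$ be the ReLU class. Let $\mathcal C$ be a set of arms such that every $a\notin\mathcal C$ has an $a'\in\mathcal C$ with $\Lambda\|x_a-x_{a'}\|_\infty+b_a+b_{a'}\le g(a)/33$. Then*

$$
H\le4\sum_{a\in\mathcal C}\frac{\sigma_a^2}{(\Delta(a)+\varepsilon)^2}.
$$

*(c) Suppose every member of $\mathcal F$ is within $b$, in the maximum norm, of a fixed linear space of dimension $p\ge1$. If $64b\sqrt p\le\varepsilon_0$ and all $\sigma_a\le\sigma$, then $H\le4p\sigma^2/\varepsilon_0^2$.*

*(d) If $\mathcal F$ is a linear space and $\varepsilon=0$, then $H\le T^\star/2$, where $T^\star$ is the Gaussian characteristic time of top-$m$ identification.*

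This answers **RQ1**. Part (a) replaces $\varepsilon^{-2}$ in (1) by $(\Delta(a)+\varepsilon)^{-2}$ and allows $\varepsilon=0$. Part (b) restricts the sum to a net that becomes coarser away from rank $m$, as in zooming (Kleinberg et al., 2008).

For part (c), take scores in $[0,1]$ whose means are sums of pairwise interactions between demonstrations, up to a small bias. Then $p\le n^2$, and PivotGap uses $O\big(n^2\varepsilon_0^{-2}(k\log n+\log\frac1\delta)\big)$ pulls, up to the iterated logarithm. On the same pool, (1) is at least of order $\binom nk\varepsilon^{-2}$. Part (d) gives a bound of order $T^\star\log(K/\delta)$ for linear rewards and every $m$, up to rounding and the iterated logarithm.

The iterated logarithm comes only from not knowing the budget. If a bound $\bar H_0\ge\bar H$ is known, as part (a) provides when $\varepsilon>0$, one can multiply all budgets by $\lceil1025\bar H_0\rceil$. The first epoch then suffices, and the bound becomes $O(\bar H_0\log(K/\delta))$.

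### 4.2 Tightness

**Proposition 4.2.** *Let the rewards be Gaussian with unit variance, and let $\delta\le\frac18$.*

*(a) Let $n\ge1$, $1\le m\le2^n$, $K=2^n+m-1$ and $\varepsilon=\frac18$. There is a symmetric convex $\mathcal F$ with $\beta\le1$ such that every algorithm that is PAC on $\mathcal F$ has $\mathbb E_\rho\tau\ge n^2$ on some instance with $H\le64(n+1)$.*

*(b) Let $\mathcal F$ be the unit $\ell_1$-ball, $K\ge8$, $m=1$, $\varepsilon=0$ and $1\le\kappa<2$. Every algorithm that is PAC on $\mathcal F$ has $\mathbb E_\rho\tau\ge K/64$ at some standard basis vector $\rho$. At that $\rho$, some algorithm that is PAC on $\kappa\mathcal F$ has $\mathbb E_\rho\tau=O((2-\kappa)^{-2}\log\frac1\delta)$.*

This answers **RQ2**. By (a), the term $H\log K$ is necessary in general, for every $m$. In that example $H=O(\log K)$, whereas the sum in (1) has order $K$. By (b), no algorithm can compete within polylogarithmic factors with all algorithms that are PAC on a dilation by less than $2$.

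## 5 Conclusion

For symmetric convex surrogate classes, a single design complexity $H$ governs top-$m$ identification at every confidence level, up to rounding, $\log K$, an iterated logarithm and a constant dilation of the class. The upper bound comes from a reduction of top-$m$ identification to pairwise gap estimation. This reduction holds for every surrogate class.

## 6 Limitations

Our guarantees are for PivotGap. They do not show that the dropout widths or the training procedure of DearICL are valid, and they do not cover ranking for unseen queries. The class $\mathcal F$, including its bias bounds, and the variance bounds must be known. Some knowledge of the bias is unavoidable (Réda et al., 2021b).

The constant $C$ is astronomically large, and we do not bound computation time. We report no experiments. Bounds with the sharp constant as $\delta\to0$, and bounds that refine $\log K$ on particular arm sets, remain better in their own regimes.

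Theorem 3.7 assumes Gaussian noise and a symmetric convex class. The best dilation lies between $2$ and $17$, and we do not determine it.

## A Proof for Theorem 3.2

**Notation and setup.** If $N$ is integral, pull each arm $a$ exactly $N_a$ times. Otherwise pull $n$ arms drawn independently from $N/n$. Let $(a_t,y_t)_{t\le n}$ be the arms and rewards. If $i=j$ or $W_N(i,j)=\infty$, return $0$. For each remaining unordered pair, fix an order $(i,j)$, and define the estimate for $(j,i)$ by antisymmetry. The widths are symmetric because $\mathcal F$ is.

**Splitting the width.** If the relative interiors of two convex sets meet, the support function of their intersection is the infimal convolution of their support functions, and the infimum is attained (Rockafellar, 1970, Corollary 16.4.1). The sets $\mathcal F$ and $\{h:\|h\|_N^2\le4\zeta\}$ are symmetric, so both relative interiors contain $0$. The support function of the second set at $w$ is infinite unless $w$ vanishes wherever $N$ does. In that case it equals $2\sqrt{\zeta v(w)}$, where

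$$
v(w)=\sum_{a:N_a>0}\frac{w_a^2\sigma_a^2}{N_a}.
$$

Hence some $w$ that vanishes wherever $N$ does satisfies

$$
W_N(i,j)=\sup_{f\in\mathcal F}\big|f(i)-f(j)-\langle w,f\rangle\big|+2\sqrt{\zeta v(w)}.\tag{4}
$$

Set $\hat D(i,j)=\sum_t w_{a_t}y_t/N_{a_t}$.

**Term 1: bias.** Under both sampling schemes, $\mathbb E\hat D(i,j)=\langle w,\rho\rangle$. The bias is therefore at most the first term of (4).

**Term 2: noise.** For integral $N$ the variance is at most $v(w)$. For random sampling it is at most

$$
\sum_{a:N_a>0}\frac{w_a^2(\sigma_a^2+\rho(a)^2)}{N_a}\le(1+\beta^2)v(w).
$$

By Chebyshev's inequality, the noise exceeds the second term of (4) with probability at most $\frac14$. So this procedure is a probe.

**Medians.** The median of an odd number $n'$ of runs of any probe misses its interval only if more than half of the runs do. By Hoeffding's inequality this has probability at most $e^{-n'/8}$. A union bound over pairs gives the last claim. ∎

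## B Sample Complexity Upper Bound

We use the Azuma–Hoeffding inequality in the following form. If $I_1,\dots,I_R\in[0,1]$ are adapted and each has conditional mean at most $p$, then

$$
\mathbb P\Big(\sum_tI_t>(p+\gamma^2)R\Big)\le e^{-2\gamma^4R}\le\frac{\delta_r}{4K^2}.\tag{5}
$$

We also use $R\ge20\log_2K$.

### B.1 Proof of Lemma 3.4

**The lottery.** Statement (2) is a form of the existence of stable lotteries (Cheng et al., 2019), and we include a proof. Consider the finite zero-sum game in which one player picks an $L$-tuple of probes and the other picks a probe $p$. The second player receives the $\nu$-mass displayed in (2).

Against any mixed strategy of the second player, draw the $L$ probes independently from that same strategy. For each pair, the $L+1$ widths are then independent and identically distributed. The width of $p$ is strictly the smallest with probability at most $1/(L+1)$. The minimax theorem gives (2).

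**Parts 1 and 2.** Condition on the tuple. The probe assigned to a pair is then fixed. By the median bound in Appendix A, the pair is invalid with probability at most $e^{-933/8}\le\gamma^4$. Part 2 is the definition of $\theta_z$.

**Part 3.** Call a pair *sharp* if it is valid and $16W(j,z)\le g(j)+g(z)$. Apply (2) to a probe that attains $T_{\mathcal P}(\rho)$. Together with part 1, this shows that the non-sharp pairs have expected $\nu$-mass at most $2\gamma^4$. Define

$$
\mathcal U=\big\{z:\ q_z\{j:(j,z)\text{ is not sharp}\}>\gamma\big\}.
$$

Markov's inequality gives $\mathbb E\,\pi(\mathcal U)\le2\gamma^3$.

We have $g(a)\le\phi(a)+\varepsilon_0$ for every $a$, and $\phi(j)\le|\rho(j)-\rho(z)|+\phi(z)$. A sharp pair therefore satisfies

$$
16W(j,z)\le|\rho(j)-\rho(z)|+2\phi(z)+2\varepsilon_0\le|\hat D(j,z)|+W(j,z)+2\phi(z)+2\varepsilon_0 .
$$

That is, $e(j,z)\le2\phi(z)+2\varepsilon_0$. For $z\notin\mathcal U$ it follows that $\theta_z\le2\phi(z)+2\varepsilon_0$. For such $z$, every trusted and valid pair has finite width and

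$$
15W(j,z)\le|\hat D(j,z)|+\theta_z\le|\rho(j)-\rho(z)|+W(j,z)+2\phi(z)+2\varepsilon_0 .
$$

This is (3). ∎

### B.2 Proof of Lemma 3.5

**The potential.** Let $\mu=8^4=2^{12}$, and define

$$
Z=\sum_j8^{-|c_j|},\qquad P^+=\sum_{j\ge m,\ c_j>0}\mu^{c_j},\qquad P^-=\sum_{j\le m,\ c_j<0}\mu^{-c_j},
$$

$$
X=Z+P^+,\qquad Y=Z+P^-,\qquad\Psi=XY .
$$

Arm $m$ is penalized for moving in either direction. One of $X,Y$ is thus at least $\mu^{|c_m|}$, and the other is at least $8^{-|c_m|}$. So $\Psi\ge1$ at all times. Initially $\Psi=K^2$.

Fix a round, condition on its past, and use primes for values after the update. A counter never changes sign in one update. Its absolute value rises by at most one and falls by at most two. Also

$$
\sum_{j\ge m,\ c_j\ge0}\mu^{c_j}\le X,\qquad\sum_{j\le m,\ c_j\le0}\mu^{-c_j}\le Y.\tag{6}
$$

Hence $(P^+)'\le\mu X$ and $(P^-)'\le\mu Y$, and in every round

$$
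Z'\le64Z,\qquad X'\le2\mu X,\qquad Y'\le2\mu Y,\qquad\Psi'\le2^{26}\Psi.\tag{7}
$$

**Lucky rounds.** Put

$$
\xi_j=q\{z:(j,z)\text{ is invalid or }z\in\mathcal U\},\qquad\eta_j=q\{z:(j,z)\text{ is untrusted}\}.
$$

Lemma 3.4 gives $\sum_jq(j)\eta_j\le\gamma$, and $\mathbb E\xi_j\le3\gamma^3$ for *every* $j$. In particular $\mathbb P(\xi_j>\gamma)\le3\gamma^2$. Call the round *lucky* if

$$
\sum_jq(j)\xi_j\le2\gamma,\qquad
\sum_{\substack{j\ge m,\ c_j\ge0\\ \xi_j>\gamma}}\mu^{c_j}\le\frac X{\mu^3},\qquad
\sum_{\substack{j\le m,\ c_j\le0\\ \xi_j>\gamma}}\mu^{-c_j}\le\frac Y{\mu^3}.\tag{8}
$$

By (6) and Markov's inequality, the round is unlucky with probability at most $\frac32\gamma^2+6\gamma^2\mu^3\le\gamma$. No independence between pairs is used.

**Claim.** *If the round is lucky and $q(\mathcal M)\le\gamma$, then $\Psi'\le\Psi/2$.*

Assume both conditions, and write $s=q(S^\star)$. Let $A^+$ and $A^-$ be the arms outside $\mathcal M$ with means above and below $\rho(m)$, respectively. Then

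$$
q(A^+)\ge s-\gamma,\qquad q(A^-)\ge1-s-\gamma .
$$

**Property 1: comparisons across rank $m$ are right.** Suppose that $j\ge m$ and $z\in A^+$, or that $j\le m$ and $z\in A^-$. Then $|\rho(j)-\rho(z)|\ge\phi(z)>\varepsilon_0/3$. If $(j,z)$ is trusted and valid and $z\notin\mathcal U$, then (3) gives

$$
W(j,z)\le\tfrac9{14}|\rho(j)-\rho(z)| .
$$

So $\hat D(j,z)$ has the same strict sign as $\rho(j)-\rho(z)$.

**Property 2: few votes are wrong.** Suppose $\hat s\le s+\gamma$. If $j\ge m$ and $\xi_j\le\gamma$, Property 1 gives

$$
\operatorname{win}(j)\le1-q(A^+)+\xi_j\le1-s+2\gamma\le1-\hat s+3\gamma .
$$

Hence $v_j\ne+1$, and the contribution of $j$ to $P^+$ is multiplied by at most $\mu^{-2}$. By (8), the arms with $\xi_j>\gamma$ contribute at most $\mu\cdot X/\mu^3$ to $(P^+)'$.

Likewise, suppose $\hat s\ge s-\gamma$. If $j\le m$ and $\xi_j\le\gamma$, then $\operatorname{loss}(j)\le s+2\gamma\le\hat s+3\gamma$, so $v_j\neq-1$. We obtain

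$$
\hat s\le s+\gamma\ \Longrightarrow\ (P^+)'\le\frac{2X}{\mu^2},\qquad\qquad
\hat s\ge s-\gamma\ \Longrightarrow\ (P^-)'\le\frac{2Y}{\mu^2}.\tag{9}
$$

**Property 3: a wrong count forces a large penalty.** Since $Vs=m-\sum_{j\le m}(1-u_j)$,

$$
V(s-\hat s)=\sum_{j>m,\ c_j>0}(1-u_j)-\sum_{j\le m,\ c_j\le0}(1-u_j).
$$

Each term lies in $[0,1]$ and vanishes unless $|c_j|\ge6$. Therefore

$$
-\mu^{-6}P^-\le V(s-\hat s)\le\mu^{-6}P^+.\tag{10}
$$

Note also that $Z\le V\le8^5Z$. We now distinguish three cases.

**(i) $\hat s<s-\gamma$.** By (10), $P^+\ge\gamma\mu^6Z=64\mu^2Z$. So $Z'\le64Z\le X/\mu^2$, and (9) gives $X'\le3X/\mu^2$. With $Y'\le2\mu Y$ from (7), we get $\Psi'\le6\Psi/\mu\le\Psi/2$.

**(ii) $\hat s>s+\gamma$.** The same argument applies with $P^-$ in place of $P^+$, and with $X$ and $Y$ exchanged.

**(iii) $|\hat s-s|\le\gamma$.** We first show that most arms receive the vote of their own side. Let

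$$
J^+=\{j\le m:v_j\ne+1\},\qquad J^-=\{j>m:v_j\ne-1\}.
$$

The sets $J^+$ and $A^-$ are disjoint. For $j\in J^+$, the voting rule and Property 1 give

$$
1-s+4\gamma\ \ge\ \operatorname{win}(j)\ \ge\ q(A^-)+\sum_{z\in J^+}q(z)\chi(j,z)-\xi_j-\eta_j .
$$

Thus $\sum_{z\in J^+}q(z)\chi(j,z)\le5\gamma+\xi_j+\eta_j$. Multiply by $q(j)$ and sum over $j\in J^+$. Since $\chi(j,z)+\chi(z,j)=1$,

$$
\tfrac12q(J^+)^2\le5\gamma+2\gamma+\gamma=8\gamma .
$$

Similarly, $J^-$ and $A^+$ are disjoint, and every $j\in J^-$ satisfies

$$
s+4\gamma\ \ge\ \operatorname{loss}(j)\ \ge\ q(A^+)+\sum_{z\in J^-}q(z)(1-\chi(j,z))-\xi_j-\eta_j .
$$

This gives the same bound for $q(J^-)$. Hence $q(J^+\cup J^-)\le8\sqrt\gamma=8^{-6}$.

Next, split $Z'$ into three parts.

- An arm in $J^+\cup J^-$ contributes at most $\min\{1,8^{2-|c_j|}\}\le u_j$. These arms contribute at most $8^{-6}V\le Z/8$ in total.
- The other arms whose counters move away from zero contribute at most $Z/8$ in total.
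- Each remaining arm has $j\le m$ and $c_j<0$, or $j>m$ and $c_j>0$. It contributes at most $1$ to $Z'$ and at least $\mu$ to $P^++P^-$.

So $Z'\le Z/4+(P^++P^-)/\mu$.

Both bounds in (9) hold in this case. The remaining calculation is symmetric in $X$ and $Y$, so assume $X\ge Y$. Then

$$
\max\{X',Y'\}\le\frac Z4+\frac{3X}\mu .
$$

If $X\le\mu Z/8$, this gives $\Psi'\le(5Z/8)^2\le\Psi/2$. Otherwise it gives $X'\le5X/\mu$. In that case $Y'\le64Z+2Y/\mu^2\le65Y$, so $\Psi'\le325\Psi/\mu\le\Psi/2$. The claim is proved.

**Counting rounds.** Let $n_1$ be the number of rounds with $q(\mathcal M)>\gamma$, and $n_2$ the number of unlucky rounds. The claim, (7) and $\Psi\ge1$ give

$$
1\le K^2\,2^{-R}\,2^{27(n_1+n_2)}.
$$

Hence $n_1+n_2\ge(R-2\log_2K)/27\ge R/30$. By (5), with probability at least $1-\delta_r/2$ we have $n_2\le(\gamma+\gamma^2)R\le R/60$. Then $n_1\ge R/60$, and so $\pi(\mathcal M)\ge\gamma/60$. ∎

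### B.3 Proof of Lemma 3.6

Apply Lemma 3.4 and (5) to at most $K^2+1$ sequences. With probability at least $1-\delta_r/2$, both of the following hold.

- Every pair is invalid in at most $R/10$ rounds.
- If $T\ge T_{\mathcal P}(\rho)$, the sets $\mathcal U_t$ of the $R$ rounds satisfy $\sum_t\pi(\mathcal U_t)\le2\gamma^2R$.

We work on this event. Whenever a pair is valid,

$$
\rho(i)-\rho(j)\le B(i,j)\le\rho(i)-\rho(j)+2W(i,j),\tag{11}
$$

and the same holds with $i$ and $j$ exchanged. The left inequality holds in a majority of rounds, which proves part 1.

For part 2, averaging over $\mathcal M$ gives a pivot $z\in\mathcal M$ that lies in $\mathcal U_t$ in at most

$$
\frac{2\gamma^2R}{\pi(\mathcal M)}\le120\gamma R\le\frac R{10}
$$

rounds. By Lemma 3.4(2), the sum $\sum_j2^{n(j,z)}$ grows by a factor of at most $1+\gamma$ per round. It starts at $K$. So each pair $(j,z)$ is untrusted in at most $\log_2K+2\gamma R\le R/10$ rounds.

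For each $j$, inequality (3) therefore applies in at least $7R/10$ rounds. In those rounds the pair is valid, and

$$
14W(j,z)\le\phi(j)+3\phi(z)+2\varepsilon_0\le\phi(j)+3\varepsilon_0 .
$$

By (11), each of the medians $\bar B(j,z)$ and $\bar B(z,j)$ exceeds its true gap by at most $(\phi(j)+3\varepsilon_0)/7$.

Take $i\le m<j$ and put $G=\rho(i)-\rho(j)$. Then $G=\phi(i)+\phi(j)$ and $\varepsilon_0\le G+\varepsilon$. Hence

$$
\bar B(j,z)+\bar B(z,i)\le-G+\frac{G+6\varepsilon_0}7\le\frac{6\varepsilon}7\le\varepsilon .
$$

So $S^\star$ passes the test. ∎

### B.4 Proof of Theorem 3.3

**Correctness.** When Lemma 3.6(1) holds, $\bar B(j,z)+\bar B(z,i)\ge\rho(j)-\rho(i)$ for every $z$. Any set that passes test (c) is then correct. The total error probability is at most $\sum_r\delta_r\le\delta/2$.

**Stopping time.** Let $r_0$ be the first epoch with $2^{r_0}\ge T_{\mathcal P}(\rho)$, so that $2^{r_0}\le2T_{\mathcal P}(\rho)$. By Lemmas 3.5 and 3.6, each epoch $r\ge r_0$ stops with conditional probability at least $1-\delta_r\ge1-\delta/4$.

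Epoch $r$ has $2R$ rounds of at most $933\,L\,2^r$ pulls each. It therefore costs at most $C_12^r\log(Kr/\delta)$ pulls, for a universal constant $C_1$. Summing over $r\le r_0$ proves the high-probability bound.

Epoch $r_0+l$ is reached with probability at most $4^{-l}$. The epochs after $r_0$ thus add at most

$$
C_12^{r_0}\sum_{l\ge1}2^{-l}\log\frac{K(r_0+l)}\delta=O\Big(2^{r_0}\log\frac{Kr_0}\delta\Big)
$$

to the expectation. This proves (a).

**The library for (b).** Let $\mathcal P_T$ consist of the probes of Theorem 3.2 whose designs have entries in $K^{-1}\mathbb Z$ and an integer total in $[1,T]$. If $\beta=\infty$, keep only integral designs. By (a), it suffices to show that $T_{\mathcal P}(\rho)\le1025\bar H$.

Let $N^\star$ be a sufficient design with total arbitrarily close to $H$. Suppose $N\ge1025\zeta N^\star$ coordinatewise. If $h\in\mathcal F$ and $\|h\|_N^2\le4\zeta$, then $\|16h\|^2_{N^\star}\le1024/1025<1$. Sufficiency gives $16W_N(i,j)\le g(i)+g(j)$. We can obtain such an $N$ in three ways.

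- If $\beta<\infty$, round $1025(1+\beta^2)N^\star$ up to multiples of $1/K$, and raise the total to a positive integer. This adds at most $2$.
- Round $1025N^\star$ up to integers. This adds at most $K$.
- Sufficiency depends only on the quadratic form $\|\cdot\|^2_{N^\star}$ on $\operatorname{span}\mathcal F$. By Carathéodory's theorem, this form and the total are reproduced by a design supported on at most $d(d+1)/2+1$ arms. Scaling that design by $1025$ and rounding up adds at most $d^2+1$.

If a rounded design is zero, replace it by a single pull. Taking the best of the three gives $T_{\mathcal P}(\rho)\le1025\bar H$. ∎

## C Proof for Theorem 3.7

**Lemma C.1.** *If one $m$-set $S$ is correct for both $\rho+h$ and $\rho-h$, then $|h(i)-h(j)|\le g(i)+g(j)$ for all $i,j$.*

*Proof.* For $i\in S$ and $j\notin S$, the two correctness conditions give

$$
|h(i)-h(j)|\le\rho(i)-\rho(j)+\varepsilon\le g(i)+g(j).
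$$

There are arms $j_0\notin S$ and $i_0\in S$ with $\rho(j_0)\ge\rho(m+1)$ and $\rho(i_0)\le\rho(m)$. The first inequality above gives $|h(i)-h(j_0)|\le g(i)$ for $i\in S$, and $|h(j)-h(i_0)|\le g(j)$ for $j\notin S$. The triangle inequality then handles pairs on the same side. ∎

Assume $\mathbb E_\rho\tau<\infty$, since otherwise there is nothing to prove. Let $N_a$ be the expected number of pulls of arm $a$ under $\rho$. We use the change-of-measure inequality of Kaufmann et al. (2016, Lemma 1). For any event $E$ determined at the stopping time,

$$
\tfrac12\|h\|_N^2\ge\operatorname{kl}\big(\mathbb P_\rho(E),\mathbb P_{\rho+h}(E)\big),\tag{12}
$$

where $\operatorname{kl}$ is the binary relative entropy.

Let $h\in16\mathcal F$ satisfy $|h(i)-h(j)|>g(i)+g(j)$ for some pair. Both $\rho+h$ and $\rho-h$ lie in $17\mathcal F$, and by Lemma C.1 no set is correct for both. Let $E$ be the event that the algorithm returns a set that is incorrect for $\rho+h$. After replacing $h$ by $-h$ if necessary, $\mathbb P_\rho(E)\ge\frac12$. The PAC property gives $\mathbb P_{\rho+h}(E)\le\delta$. By (12),

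$$
\|h\|_N^2\ge2\operatorname{kl}(\tfrac12,\delta)\ge\log\frac1{4\delta}.
$$

So $N/\log\frac1{4\delta}$ is a sufficient design, and $\mathbb E_\rho\tau=\sum_aN_a\ge H\log\frac1{4\delta}$. ∎

## D Proofs for Section 4

### D.1 Proof of Proposition 4.1

In (a)–(c) we show that $h\in16\mathcal F$ and $\|h\|_N<1$ imply $|h(a)|\le g(a)$ for all $a$. This makes $N$ sufficient.

**(a)** Take $N_a=\sigma_a^2/g(a)^2$.

**(b)** Take $N_a=4\sigma_a^2/g(a)^2$ on $\mathcal C$ and zero elsewhere. Then $|h|\le g/2$ on $\mathcal C$. For $a\notin\mathcal C$ and its partner $a'$, put $t=\Lambda\|x_a-x_{a'}\|_\infty+b_a+b_{a'}$.

Each hidden layer is $1$-Lipschitz in the maximum norm, so every $f\in\mathcal F$ has $|f(a)-f(a')|\le t$. Applying this to $\rho$ gives $g(a')\le g(a)+t$. Hence

$$
|h(a)|\le16t+\tfrac12g(a')\le\tfrac{33}2t+\tfrac12g(a)\le g(a).
$$

**(c)** By Kiefer and Wolfowitz (1960), there is a distribution $\lambda$ on the arms such that $\|f\|_\infty\le\sqrt p\,\|f\|_{L^2(\lambda)}$ for every $f$ in the linear space. Take $N=4p\sigma^2\varepsilon_0^{-2}\lambda$. Then $\|h\|_{L^2(\lambda)}\le\varepsilon_0/(2\sqrt p)$. Since $h$ is within $16b$ of the space,

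$$
\|h\|_\infty\le16b+\sqrt p\Big(\frac{\varepsilon_0}{2\sqrt p}+16b\Big)\le\varepsilon_0 .
$$

**(d)** By definition, $T^\star$ is the infimum of the totals of designs $N$ such that $\frac12\|h\|_N^2\ge1$ whenever $h\in\mathcal F$ and $S^\star$ is incorrect for $\rho+h$. For such an $N$, the condition $\|h\|_{N/2}<1$ makes $S^\star$ correct for both $\rho+h$ and $\rho-h$. By Lemma C.1, $N/2$ is sufficient. ∎

### D.2 Proof of Proposition 4.2

**(a)** We adapt the standard hypercube construction (Lattimore and Szepesvári, 2020, Chapter 24). The arms are the points of $\{\pm1\}^n$ together with $m-1$ extra arms. Let $\mathcal F$ consist of the vectors in $[-1,1]^K$ that are linear on the cube and constant on the extra arms. For $\omega\in\{\pm1\}^n$, let $\rho_\omega(a)=\langle a,\omega\rangle/(2n)$ on the cube, and let $\rho_\omega=1$ on the extra arms.

Spread mass $64n$ uniformly over the cube, and put mass $64$ on one extra arm if there is one. Suppose $\|h\|_N<1$ and $h(a)=\langle a,w\rangle$ on the cube. Then $\|w\|_2^2<1/(64n)$, and $|h|<\frac18=\varepsilon$ on all arms. So $H\le64(n+1)$ for every $\rho_\omega$.

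A correct set for $\rho_\omega$ consists of all extra arms and one cube arm within Hamming distance $n/8$ of $\omega$. Let $\hat\omega$ be the first cube arm in the output. Suppose that $\mathbb E_{\rho_\omega}\tau<n^2$ for every $\omega$. The PAC property gives an expected Hamming error of at most $n/8+\delta n\le n/4$.

On the other hand, flipping one coordinate of $\omega$ changes each mean by at most $1/n$. By (12) and Pinsker's inequality, the two laws of $\hat\omega$ are at total variation distance less than $\frac12$. For uniformly random $\omega$, each coordinate of $\hat\omega$ is therefore wrong with probability greater than $\frac14$. This is a contradiction.

**(b)** Put $t=K/16$, and let $\mathbf e_a$ be the standard basis vectors. Suppose that $\mathbb E_{\mathbf e_a}\tau<K/64$ for all $a$. Let $E_a$ be the event of returning $a$ within $t$ pulls. Markov's inequality and the PAC property give $\mathbb P_{\mathbf e_a}(E_a)\ge\frac12$.

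Run the algorithm on $\rho=0$, truncated at $\lfloor t\rfloor$ pulls, and let $N_a$ be its expected counts. Since $\sum_a(\mathbb P_0(E_a)+N_a/t)\le2$, some $a$ has $\mathbb P_0(E_a)\le2/K\le\frac14$ and $N_a\le\frac18$. By (12) and Pinsker's inequality,

$$
\tfrac14\le\mathbb P_{\mathbf e_a}(E_a)-\mathbb P_0(E_a)\le\sqrt{N_a/4}<\tfrac14 ,
$$

which is a contradiction.

For the second statement, fix $a$. On $\kappa\mathcal F$, the inequality $\rho(a)>\kappa/2$ implies that $a$ is the best arm. For $l=1,2,\dots$, use fresh samples to estimate $\rho(a)$ within $(2-\kappa)/8$, with failure probability $\delta2^{-l-1}$. Return $a$ once the lower confidence bound exceeds $\kappa/2$.

Alternate these pulls with those of any algorithm that is PAC at level $\delta/2$, and stop when either stops. The combination is PAC on $\kappa\mathcal F$. At $\rho=\mathbf e_a$ every accurate estimate triggers the stop, so the expected number of pulls is $O((2-\kappa)^{-2}\log\frac1\delta)$. ∎
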